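\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb, amsfonts, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}

\def\rr{\mathbb{R}}
\def\zz{\mathbb{Z}}
\def\ee{\mathbb{E}}
\def\pp{\mathbb{P}}
\def\Lip{\mathrm{Lip}}
\def\dd{\mathrm{d}}

\title[Chaos plus noise by Gaussian replacement]{Fluctuation bounds for chaos plus noise:\\ a short proof by Gaussian replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider a dynamical system observed through independent, bounded, additive noise. Maldonado proved that if the system satisfies an exponential or a polynomial concentration inequality, then so do the observations. We derive both statements from one comparison: for convex test functions of a separately Lipschitz observable, the whole noise sequence can be replaced by a single independent real Gaussian variable. The proof is self-contained and invokes no concentration theorem for the noise. It covers every real moment $q\geq2$ and gives explicit constants.
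\end{abstract}
\maketitle

\section{Introduction}

A measured orbit of a dynamical system is commonly modeled by $y_{j}=T^{j}x+\varepsilon\xi_{j}$, where the errors $\xi_{j}$ are bounded, independent of each other and independent of $x$. For the exact orbit, Chazottes and Gou\"ezel \cite{ChGo} established concentration inequalities when the system is modeled by a Young tower with exponential or suitable polynomial tails. Maldonado \cite[Theorem 1]{Mal} showed that both kinds of inequality pass to the measured orbit. This note gives a simpler proof of his theorem.

The argument of \cite{Mal} splits the fluctuation of an observable into a dynamical part and a noise part. For the noise it imports two theorems on independent variables, an exponential inequality \cite{Led} and a moment inequality \cite{BBLM}. The parts are then recombined by a different computation in each case. Lillo, Marmi, Tanzi and Vaienti \cite[Section 4]{LMTV} follow the same scheme to get an exponential bound for a noisily observed Markov chain. We know of no other proof.

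Here the noise part is never estimated. We exchange the noise variables, one at a time, for Gaussian variables added \emph{outside} the observable. Each exchange can only increase the mean of a convex function, and the Gaussians add up to one Gaussian. What remains is an observable of the exact orbit plus an independent normal variable, and each half of the theorem then takes one line. Both imported theorems disappear. So do the steps by which one would prove them for bounded noise, namely Hoeffding's estimate of the Laplace transform and the passage from exponential bounds to moments.

The tools are classical. Exchanging variables one at a time is Lindeberg's method \cite{Lin}, and our partial averages are those of the method of bounded differences \cite{McD}. Lemma \ref{one} joins the chord bound of Edmundson and Madansky \cite{Mad}, also used by Hoeffding \cite{Hoe}, to the usual comparison of random signs with Gaussians \cite[Section 4.2]{LT}. The closest results in method are Pinelis's normal domination of martingales with bounded differences \cite{Pin}, which has a smaller variance but a smaller class of test functions, and the sequential comparison in convex order stated by Davis and Power \cite[Theorem 19]{DP}. Our contribution is the observation that a crude comparison of this type, proved in a few lines, gives all of Maldonado's theorem. None of these works is needed to read the proof.

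Section 2 fixes the setting and Section 3 contains the theorem and its proof. Section 4 gives two consequences, including the analogous statement for weak polynomial concentration.

\section{Generalities}

\subsection{Dynamical systems as stochastic processes}
Throughout, $(X,d)$ is a compact metric space, $T:X\to X$ is measurable and $\mu$ is an invariant Borel probability measure. We draw $x$ according to $\mu$, which makes $(T^{j}x)_{j\geq0}$ a stationary process.

\subsection{Observational noise}
Fix an amplitude $\varepsilon>0$.

\smallskip
\noindent\textbf{Standing assumption on the noise.} The variables $x,\xi_{0},\xi_{1},\ldots$ are independent, and each $\xi_{j}$ takes its values in a set $B$ of vectors of norm at most $1$.
\smallskip

The $\xi_{j}$ need not be centered or identically distributed.

\begin{defi}[Observed system]
The observed system is the process $y_{j}:=T^{j}x+\varepsilon\xi_{j}$, $j\geq0$.
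\end{defi}

The observations lie in a metric space $(Y,d)$ containing $X$, possibly $X$ itself. Of the addition we use only that it is measurable and that, for $z,z'\in X$ and $u,u'\in B$,
\begin{equation}\label{add}
d(z+\varepsilon u,z'+\varepsilon u)\leq d(z,z'),\qquad d(z+\varepsilon u,z+\varepsilon u')\leq2\varepsilon.
\end{equation}

\subsection{Examples}

\begin{ex}
If $X\subset Y\subset\rr^{k}$ and $d$ comes from the norm, then \eqref{add} is immediate. This covers the Lozi and H\'enon attractors with noise uniform in the unit disc. Any separable normed space may replace $\rr^{k}$.
\end{ex}

\begin{ex}
Property \eqref{add} persists when some coordinates are read modulo a period, with the quotient distance. This covers the solenoid and maps of the circle $\rr/\zz$, such as expanding maps and the Manneville--Pomeau map.
\end{ex}

\subsection{Concentration inequalities}
For a real function $K$ of $n$ variables in a metric space, let $\Lip_{j}(K)$ be its best Lipschitz constant in the variable of index $j$, uniformly in the other variables. We call $K$ \textsl{separately Lipschitz} if
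\[
L(K):=\Big(\sum_{j=0}^{n-1}\Lip_{j}(K)^{2}\Big)^{1/2}<\infty.
\]
For $K$ defined on $X^{n}$ we abbreviate $K[x]:=K(x,Tx,\ldots,T^{n-1}x)$.

\begin{defi}
The system $(X,T,\mu)$ satisfies the \textsl{exponential concentration inequality} with constant $C$ if, for every $n\geq1$ and every separately Lipschitz $K:X^{n}\to\rr$,
\begin{equation}\label{exp}
\ee\, e^{K[x]-\ee K[x]}\leq e^{C L(K)^{2}}.
\end{equation}
\end{defi}

\begin{defi}
It satisfies the \textsl{polynomial concentration inequality} with moment $q\geq2$ and constant $C_{q}$ if, for all such $n$ and $K$,
\begin{equation}\label{poly}
\ee\big\lvert K[x]-\ee K[x]\big\rvert^{q}\leq C_{q}L(K)^{q}.
\end{equation}
\end{defi}

\section{Main theorem \& corollary}

We write $y=(y_{0},\ldots,y_{n-1})$. The symbols $\ee$ and $\pp$ refer to all the random variables present, and $\lVert Z\rVert_{q}=(\ee\lvert Z\rvert^{q})^{1/q}$. We let $g$ be a centered Gaussian variable of variance $\pi/2$, independent of $x$ and of the noise. The variance is chosen so that $\ee\lvert g\rvert=1$.

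\begin{thm}\label{main}
In the setting of Section 2, let $n\geq1$, let $K:Y^{n}\to\rr$ be separately Lipschitz, and put $L=L(K)$. If $(X,T,\mu)$ satisfies \eqref{exp}, then
\begin{equation}\label{exp-obs}
\ee\, e^{K(y)-\ee K(y)}\leq e^{(C+\pi\varepsilon^{2})L^{2}}.
\end{equation}
If $(X,T,\mu)$ satisfies \eqref{poly} for a real number $q\geq2$, then
\begin{equation}\label{poly-obs}
\ee\big\lvert K(y)-\ee K(y)\big\rvert^{q}\leq\big(C_{q}^{1/q}+2\varepsilon\lVert g\rVert_{q}\big)^{q}L^{q}.
\end{equation}
\end{thm}

\begin{rem}
The right-hand sides are at most $e^{D(1+\varepsilon^{2})L^{2}}$ and $D_{q}(1+\varepsilon)^{q}L^{q}$, where
\[
D=\max\{C,\pi\},\qquad D_{q}=\max\{C_{q},\ee\lvert2g\rvert^{q}\}
\]
do not depend on $n$, $K$, $\varepsilon$ or the law of the noise. This is Theorem 1 of \cite{Mal}, whose statement leaves the constants unspecified. We have not optimized them: McDiarmid's inequality \cite{McD} would give $1/2$ in place of $\pi$.
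\end{rem}

The exchange of one variable rests on the following fact.

\begin{lemma}\label{one}
Let $U$ be a real random variable with mean $m$ and $\lvert U-m\rvert\leq c$. For every convex $\Phi:\rr\to[0,\infty)$,
\[
\ee\,\Phi(U)\leq\tfrac12\Phi(m-c)+\tfrac12\Phi(m+c)\leq\ee\,\Phi(m+cg).
\]
\end{lemma}

\begin{proof}
On $[m-c,m+c]$ the function $\Phi$ lies below its chord $\ell$, and $\ee\,\ell(U)=\ell(m)$ is the middle term. Conditionally on its sign, $g$ has mean $\pm1$, so the second inequality is Jensen's.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume $\ee K(y)=0$. Put $c_{j}=2\varepsilon\Lip_{j}(K)$, and let $g_{0},\ldots,g_{n-1}$ be copies of $g$, independent of each other and of all other variables. For $0\leq j\leq n$, let $K_{j}$ be the function of $x,\xi_{0},\ldots,\xi_{j-1}$ obtained from $K(y)$ by integrating out $\xi_{j},\ldots,\xi_{n-1}$. In particular $K_{n}=K(y)$.

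By \eqref{add}, changing $\xi_{j}$ changes $K(y)$, and hence $K_{j+1}$, by at most $c_{j}$. So, as a function of $\xi_{j}$ alone, $K_{j+1}$ stays within $c_{j}$ of its mean, which is $K_{j}$. Let $\Phi\geq0$ be convex. Apply Lemma \ref{one} with all variables except $\xi_{j}$ and $g_{j}$ frozen, then integrate over the frozen ones:
\[
\ee\,\Phi\Big(K_{j+1}+\sum_{i>j}c_{i}g_{i}\Big)\leq\ee\,\Phi\Big(K_{j}+\sum_{i\geq j}c_{i}g_{i}\Big),\qquad 0\leq j\leq n-1.
\]
Since $\sum_{i}c_{i}g_{i}$ has the law of $2\varepsilon Lg$, these $n$ inequalities chain to
\begin{equation}\label{compare}
\ee\,\Phi\big(K(y)\big)\leq\ee\,\Phi\big(K_{0}+2\varepsilon Lg\big).
\end{equation}

Now $K_{0}=\overline{K}[x]$, where $\overline{K}(z_{0},\ldots,z_{n-1}):=\ee K(z_{0}+\varepsilon\xi_{0},\ldots,z_{n-1}+\varepsilon\xi_{n-1})$. We have $\ee K_{0}=0$, and $L(\overline{K})\leq L$ by \eqref{add}. Under \eqref{exp}, the choice $\Phi(s)=e^{s}$ and independence give
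\[
\ee\, e^{K(y)}\leq\ee\, e^{K_{0}}\;\ee\, e^{2\varepsilon Lg}\leq e^{CL^{2}}e^{\pi\varepsilon^{2}L^{2}}.
\]
Under \eqref{poly}, the choice $\Phi(s)=\lvert s\rvert^{q}$ and the triangle inequality give
\[
\lVert K(y)\rVert_{q}\leq\lVert K_{0}\rVert_{q}+2\varepsilon L\lVert g\rVert_{q}\leq\big(C_{q}^{1/q}+2\varepsilon\lVert g\rVert_{q}\big)L.\qedhere
\]
\end{proof}

\begin{rem}
The proof uses the independence of the $\xi_{j}$, which is also a hypothesis of Theorem 1 of \cite{Mal}. Remark 4 of that paper notes that correlated noise is allowed if it is \emph{assumed} to satisfy the corresponding concentration inequality. That variant needs no exchange. For fixed $x$, the map $(\xi_{0},\ldots,\xi_{n-1})\mapsto K(y)$ has mean $\overline{K}[x]$ and, in the spaces of Section 2.3, Lipschitz constants at most $\varepsilon\Lip_{j}(K)$. The assumption then bounds the exponential or $q$-th moment of $K(y)-\overline{K}[x]$ uniformly in $x$, and one concludes by Fubini's theorem or the triangle inequality. This is Maldonado's splitting with the two integrations interchanged.
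\end{rem}

Deviation bounds follow in the usual way.

\begin{coro}\label{dev}
Let $K$ be as in Theorem \ref{main}, with $L>0$, and let $t>0$. Under \eqref{exp},
\[
\pp\big(\lvert K(y)-\ee K(y)\rvert\geq t\big)\leq2\exp\Big(-\frac{t^{2}}{4(C+\pi\varepsilon^{2})L^{2}}\Big).
\]
Under \eqref{poly}, the same probability is at most $\big(C_{q}^{1/q}+2\varepsilon\lVert g\rVert_{q}\big)^{q}L^{q}t^{-q}$.
\end{coro}

\begin{proof}
Use Markov's inequality, in the first case after applying \eqref{exp-obs} to $\pm\lambda K$ with $\lambda=t/(2(C+\pi\varepsilon^{2})L^{2})$, and in the second case together with \eqref{poly-obs}.
\end{proof}

\section{Applications}

\subsection{Dynamical systems}
By \cite{ChGo}, inequality \eqref{exp} holds for systems modeled by a Young tower with exponential tails, among them the H\'enon attractor for Benedicks--Carleson parameters. Inequality \eqref{poly} holds for the Manneville--Pomeau map with parameter $\alpha\in(0,1/2)$ and its absolutely continuous invariant measure whenever $2\leq q<2/\alpha-2$. Non-integer moments thus occur naturally. The binomial expansion in \cite{Mal} is written for integer $q$, whereas the proof above makes no distinction.

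\subsection{Weak polynomial concentration}
The comparison \eqref{compare} was obtained without any hypothesis on the dynamics, so it can transfer other inequalities too. We illustrate this with the weak $L^{q}$ concentration inequality of \cite{ChGo}, which is not considered in \cite{Mal}.

\begin{prop}
In the setting of Section 2, let $q\geq2$ and $A>0$. Suppose that
\[
\pp\big(\lvert K[x]-\ee K[x]\rvert>t\big)\leq A\,L(K)^{q}\,t^{-q}
\]
for all $n\geq1$, all $t>0$ and all separately Lipschitz $K:X^{n}\to\rr$. Then, for all such $n$ and $t$ and all separately Lipschitz $K:Y^{n}\to\rr$,
\[
\pp\big(\lvert K(y)-\ee K(y)\rvert>t\big)\leq4^{q}\big(A+\ee\lvert2\varepsilon g\rvert^{q}\big)L(K)^{q}\,t^{-q}.
\]
\end{prop}

\begin{proof}
Assume $\ee K(y)=0$ and write $L=L(K)$. With $\Phi(s)=(\lvert s\rvert-t/2)_{+}$, inequality \eqref{compare} gives
\[
\tfrac{t}{2}\,\pp\big(\lvert K(y)\rvert>t\big)\leq\ee\big(\lvert K_{0}\rvert-\tfrac{t}{4}\big)_{+}+\ee\big(\lvert2\varepsilon Lg\rvert-\tfrac{t}{4}\big)_{+}.
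\]
If $\pp(\lvert V\rvert>s)\leq as^{-q}$ for all $s>0$, then
\[
\ee\big(\lvert V\rvert-\tfrac{t}{4}\big)_{+}=\int_{t/4}^{\infty}\pp(\lvert V\rvert>s)\,\dd s\leq a\,(t/4)^{1-q}.
\]
This applies to $V=K_{0}$ with $a=AL^{q}$ by hypothesis, and to $V=2\varepsilon Lg$ with $a=L^{q}\,\ee\lvert2\varepsilon g\rvert^{q}$ by Markov's inequality. Adding the two bounds proves the claim.
\end{proof}

\subsection{Empirical measure}
Let $\kappa_{n}$ be the Kantorovich distance between $\frac1n\sum_{j=0}^{n-1}\delta_{y_{j}}$ and $\mu$. Thus $\kappa_{n}=K(y)$ with
\[
K(z_{0},\ldots,z_{n-1})=\sup_{f}\Big(\frac1n\sum_{j=0}^{n-1}f(z_{j})-\int f\,\dd\mu\Big),
\]
where $f$ ranges over the $1$-Lipschitz functions on $Y$. Here $\Lip_{j}(K)\leq1/n$, so $L(K)^{2}\leq1/n$. Under \eqref{exp}, Corollary \ref{dev} yields, for all $n\geq1$ and $t>0$,
\[
\pp\big(\lvert\kappa_{n}-\ee\kappa_{n}\rvert\geq t\big)\leq2\exp\Big(-\frac{nt^{2}}{4(C+\pi\varepsilon^{2})}\Big).
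\]
This is the two-sided form of the exponential bound in \cite[Proposition 3]{Mal}, with the contribution of the noise made explicit.

\end{document}
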